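# Warm-up Makes Vanilla SGD Optimal for Learning a Single Index Model from Power-Law Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples one-pass Stochastic Gradient Descent (SGD) needs to fit a ReLU neuron to a Single Index Model whose Gaussian inputs have covariance eigenvalues proportional to $j^{-\alpha}$, with $1/2<\alpha<1$. The index is generic and the link has even information exponent $k\ge4$. The algorithm uses the square loss, with no normalization, smoothing, data reuse or covariance estimation.

With a geometrically increasing learning rate, SGD recovers the index from $d^{\max\{1,k(1-\alpha)\}+o(1)}$ samples, and its excess risk after $T$ steps is $d^{1+o(1)}/T$. The sample size matches the correlational statistical query lower bound when $\alpha\le1-1/k$, and the information-theoretic bound when $\alpha\ge1-1/k$.

The increase is necessary. The best non-increasing schedule needs $d^{1+(k-1)(1-\alpha)+o(1)}$ samples to improve on the zero predictor. At $\alpha=1-1/k$, warm-up therefore lowers the sample complexity from $d^{2-1/k}$ to $d$.

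## 1 Introduction

In a Single Index Model (SIM), the label depends on the input $x\in\mathbb R^d$ through one projection $\langle w^*,x\rangle$. For isotropic Gaussian inputs and a link of information exponent $k\ge3$, online SGD finds $w^*$ with about $d^{k-1}$ samples (Ben Arous et al., 2021). The Correlational Statistical Query (CSQ) lower bound is only $d^{k/2}$, and it is attained after modifying the algorithm (Damian et al., 2023).

Braun, Minh and Imaizumi (2025) asked whether unmodified SGD adapts to an unknown covariance $Q$. They obtained weak recovery when $\|Q^{1/2}w^*\|^2\asymp\|Q\|$, together with a CSQ bound that does not match it. Their alignment condition fails for a typical index when the spectrum follows a power law. They also observed in simulations that raising the learning rate geometrically speeds up training. This suggests the following question.

*Can vanilla SGD obtain all the benefit that anisotropy offers, and must its learning rate increase for it to do so?*

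For power-law spectra we answer yes to both parts. The table lists sample sizes for a generic index, up to factors $d^{o(1)}$.

| Method | Samples | $k=4$, $\alpha=3/4$ |
|---|---|---|
| Whitening, then online SGD | $d^{k-1}$ | $d^3$ |
| Whitening, then smoothed SGD | $d^{k/2}$ | $d^2$ |
| Vanilla SGD, best non-increasing schedule (Theorem 2) | $d^{1+(k-1)(1-\alpha)}$ | $d^{7/4}$ |
| Vanilla SGD with warm-up (Theorem 1) | $d^{\max\{1,k(1-\alpha)\}}$ | $d$ |
| CSQ and information bounds (Proposition 1) | $d^{\max\{1,k(1-\alpha)\}}$ | $d$ |

SGD learns the spectrum from the top down. At first the signal is weak, and only small steps keep the noise below it. The last directions have little variance and need large steps, which the correlation already acquired makes harmless. A non-increasing schedule must learn the last directions with the small steps imposed by the first.

### 1.1 Related work

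**Single Index Model.** In the isotropic case, smoothing (Damian et al., 2023) and averaged Langevin dynamics (Wei et al., 2026) improve on online SGD. Label transformations and batch reuse leave the CSQ class (Damian et al., 2024; Lee et al., 2024). Ba et al. (2023) and Mousavi-Hosseini et al. (2023) show that a covariance spike aligned with $w^*$ helps, using layer-wise training or a normalization that depends on $Q$. Ricci et al. (2026) find a speed-up from power-law spectra in a Fourier data model.

Braun, Loureiro, Minh and Imaizumi (2025) study population gradient flow for phase retrieval with $\alpha>1$. Like them, we use Duhamel's formula and split the spectrum into a head and a tail. Our exponents are set by sampling noise, which is absent from their flow.

**Training dynamic.** Warm-up is standard in practice (Goyal et al., 2017). Liu et al. (2025) and Alimisis et al. (2025) prove that it accelerates optimization when curvature decreases with the loss. Their lower bounds concern deterministic gradient descent on constructed functions. Ours concerns the sample complexity of SGD in a standard statistical model. It follows the plan of Zhang et al. (2020): one regime forces small steps, and another makes small steps slow.

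Kosson et al. (2024) relate warm-up empirically to the size of early updates relative to the weights. The idea that growth of the weights regulates the effective step appears in Arora et al. (2019).

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_Q^2=x^\top Qx$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, do not depend on $d$, which is taken large. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-D})$ for every $D$.

## 2 Learning a SIM

**Model.** We observe independent samples
$$x_t\sim\mathcal N(0,Q),\qquad y_t=f\Big(\frac{\langle x_t,w^*\rangle}{\|Q^{1/2}w^*\|}\Big)+\xi_t .$$
The link $f$ has polynomial growth. The noise $\xi_t$, possibly zero, is independent of $x_t$ and centered, and has finite moments of all orders. Neither $f$ nor the law of $\xi_t$ depends on $d$. The eigenvalues of $Q$ are
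$$\lambda_j=\frac{j^{-\alpha}}{\sum_{i\le d}i^{-\alpha}},\qquad \tfrac12<\alpha<1 .$$
Thus $\operatorname{tr}Q=1$, $\lambda_d\asymp1/d$, and $\lambda:=\lambda_1\asymp\|Q\|_F\asymp d^{\alpha-1}$. We work in the eigenbasis of $Q$, which the learner does not know. Put $u=Q^{1/2}w^*/\|Q^{1/2}w^*\|$.

**Assumption 1 (generic index).** Uniformly in $1\le J\le d$, we have $\sum_{j\le J}u_j^2\asymp(J/d)^{1-\alpha}$.

For independent standard Gaussians $g_j$, the sequence $J^{\alpha-1}\sum_{j\le J}j^{-\alpha}g_j^2$ is positive and converges almost surely to $1/(1-\alpha)$. So a uniformly random $w^*$ satisfies the assumption with probability as close to one as desired, for suitable constants. Both theorems below therefore hold for a uniformly random index.

**Learning method.** Let $\sigma$ be the ReLU and let $\mathcal R(w)=\frac12\mathbb E(y-\sigma(\langle w,x\rangle))^2$. We use the square loss because the correlation loss has no minimizer over unnormalized neurons. The algorithm is:

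- Draw $w_0\sim\mathcal N(0,\nu_1^2I+\nu_2^2Q)$. The second component is $\nu_2$ times one extra input, so it requires no knowledge of $Q$.
- Update $w_{t+1}=w_t+\eta_tg_tx_t$, where $g_t=(y_t-\langle w_t,x_t\rangle)\mathbf 1\{\langle w_t,x_t\rangle>0\}$ and the schedule $(\eta_t)$ is deterministic.

## 3 Main Results

### 3.1 Notation and Assumptions

For a weight vector $w$, set
$$v=Q^{1/2}w,\qquad r=\|v\|,\qquad p=\langle u,v\rangle,\qquad m=p/r .$$
A subscript $t$ refers to $w_t$. For independent standard Gaussians $Z,Z'$, define
$$\phi(m)=\mathbb E\big[f(Z)\,\sigma(mZ+\sqrt{1-m^2}\,Z')\big],\qquad\psi(m)=m\phi'(m)-\phi(m).$$

**Assumption 2.** The link is centered, and its first nonzero Hermite coefficient has even degree $k\ge4$. Moreover $\phi\in C^2[-1,1]$, and $\phi$ and $\psi$ are positive on $(0,1]$.

The Hermite coefficients of the ReLU vanish in odd degrees above one and are nonzero in even degrees. Hence $\phi$ is even, and on $[0,1]$,
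$$\phi\asymp\psi\asymp m^k,\qquad\phi'\asymp m^{k-1},\qquad|\phi''|\lesssim m^{k-2}.\tag{3.1}$$

**Example of link function.** For the signed Hermite polynomial $f=(-1)^{k/2+1}H_k$, the function $\phi$ is a positive multiple of $m^k$, so Assumption 2 holds.

Both assumptions are in force from now on. The two relevant sample sizes are
$$T_0=d^{\max\{1,\,k(1-\alpha)\}}\asymp\max\{d,\lambda^{-k}\},\qquad T_1=d^{1+(k-1)(1-\alpha)}\asymp d\lambda^{1-k}.$$

### 3.2 Upper-bound on the required sample complexity

**Theorem 1.** *Fix $\varepsilon>0$, and let $T\ge d^\varepsilon T_0$ be at most polynomial in $d$. Take $\nu_1=0$, $\nu_2=T^{-1/2}$ and*
$$\eta_t=\frac1T\,(d\log^3d)^{t/T}.$$
*Then, with probability $1-o(1)$,*
$$1-|m_T|\ \lesssim\ \mathcal R(w_T)-\min\mathcal R\ \le\ \frac{d^{1+\varepsilon/2}}T .$$

**Remark 1.** The schedule and the initial scale depend only on $d$ and $T$. The same algorithm therefore adapts to $\alpha$, $k$, $f$ and the eigenbasis. The conclusion is strong recovery by the last iterate.

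### 3.3 Lower-bound for non-increasing learning rates

We will see that $\mathcal R(0)-\min\mathcal R=\phi(1)^2$, a positive constant.

**Theorem 2.** *Fix $\varepsilon>0$.*

1. *Let $1\ge\eta_0\ge\eta_1\ge\dots\ge0$, and let $\nu_1,\nu_2$ be any scales with $0<\mathbb Er_0^2\lesssim1$. With probability $1-o(1)$,*
$$\mathcal R(w_t)\ge\mathcal R(0)-o(1)\qquad\text{for all }t\le d^{-\varepsilon}T_1 .$$
2. *The exponent is exact. Take $\eta_t\equiv d^{-\varepsilon/2}\lambda^{k-1}$, $\nu_2=\lambda^{k/2-1}/\log d$, $\nu_1=\lambda\nu_2$ and $T=\lceil d^\varepsilon T_1\rceil$. Then $\mathcal R(w_T)-\min\mathcal R=o(1)$ with probability $1-o(1)$.*

**Remark 2.** In part 1, the schedule and the scales may be tuned to $Q$ and $f$. The ratio $T_1/T_0$ is a positive power of $d$ for every $\alpha\in(1/2,1)$. For $\alpha\le1-1/k$ it equals $d^\alpha$, the condition number of $Q$.

**Remark 3.** Part 1 concerns the risk that SGD minimizes. It does not exclude that a neuron of vanishing norm points in a good direction earlier.

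### 3.4 CSQ and information lower-bounds

A CSQ algorithm submits functions $q$ with $\mathbb Eq(x)^2\le1$ and receives $\mathbb E[yq(x)]$ up to an error $\mathrm{tol}$. The next result calibrates Theorem 1. Its proof is standard. Part 2 follows Szörényi (2009), Damian et al. (2022) and Braun, Minh and Imaizumi (2025).

**Proposition 1.** *Choose the constants in Assumption 1 so that a uniform index satisfies it with probability at least $3/4$. Fix $\delta>0$. Consider the task of achieving $|m|\ge\delta$ for every such index, with $Q$ and $f$ known.*

1. *If the label noise is Gaussian with positive variance, any estimator with success probability at least $1/2$ needs $\gtrsim d$ samples.*
2. *Any CSQ algorithm with polynomially many queries needs $\mathrm{tol}^2\lesssim(\lambda\log d)^k$.*

Under the usual convention $\mathrm{tol}=n^{-1/2}$, part 2 reads $n\ge d^{k(1-\alpha)-o(1)}$. For $\alpha<1-1/k$, our claim of optimality is meant in this CSQ sense.

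## 4 Proof Outline

### 4.1 Analysis of the population dynamics

By homogeneity of the ReLU, the gain over the zero predictor is
$$G(v):=\mathcal R(0)-\mathcal R(w)=r\phi(m)-r^2/4 .$$
Its maximum is $G^*=\phi(1)^2$, and
$$\nabla G=au-\rho v,\qquad a=\phi'(m),\qquad\rho=\tfrac12+\psi(m)/r .$$
A direct computation gives
$$G^*-G=\phi(1)^2-\phi(m)^2+(\phi(m)-r/2)^2,\qquad\|\nabla G\|^2=a^2(1-m^2)+(\phi(m)-r/2)^2 .\tag{4.1}$$
Here $\phi(1)^2-\phi(m)^2\asymp1-m^2$. This proves the first inequality of Theorem 1. It also gives $\|\nabla G\|^2\lesssim G^*-G$, so $\sqrt{G^*-G}$ is Lipschitz.

Write $x_t=Q^{1/2}z_t$ and $\zeta_t=g_tz_t-\nabla G(v_t)$. The $\zeta_t$ are martingale differences, and
$$v_{t+1}=v_t+\eta_tQ\big(\nabla G(v_t)+\zeta_t\big).\tag{4.2}$$

Set
$$\beta=\frac{1-\alpha}\alpha\in(0,1),\qquad M(\theta)=(\theta/d)^\beta\asymp\lambda(\lambda\theta)^\beta,\qquad\theta(m)=d\,m^{2/\beta}.$$
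For $1/\lambda\le\theta\le d$, the mass of $u$ on eigenvalues at least $1/\theta$ is of order $M(\theta)$. Since $M(\theta(m))=m^2$, the quantity $\theta(m)$ is the time scale associated with correlation $m$. Checking the two endpoints gives
$$\theta(m)/m^{2k-2}\lesssim T_0\qquad\text{for }\sqrt\lambda\lesssim m\le1 .\tag{4.3}$$

The dynamics of $(r,m)$ do not close. We use the following inequality in their place.

**Lemma 1.** *If $m\gtrsim\sqrt\lambda$ and $r\lesssim m^k$, then $\|\nabla G\|_Q^2\gtrsim m^{2k}(G^*-G)/\theta(m)$.*

*Proof.* We have $a\gtrsim m^{k-1}$, $\rho r\lesssim m^k$ and $G^*-G\lesssim1$. Let $K$ be a large constant.

Suppose $Km\le1$. Let $\Pi$ project onto the first $J=\min\{d,\lceil Cd(Km)^{2/(1-\alpha)}\rceil\}$ coordinates. Then $\|\Pi u\|\ge Km$ by Assumption 1, and $\lambda_J\gtrsim1/\theta(m)$. Hence $\|\Pi\nabla G\|\ge aKm-\rho r\ge m^k$, and $\|\nabla G\|_Q^2\ge\lambda_Jm^{2k}$.

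If $Km>1$, then (4.1) gives $\|\nabla G\|^2\gtrsim G^*-G$, and $\lambda_d\asymp1/\theta(m)$. ∎

### 4.2 Analysis of the noisy dynamic

We cut the trajectory into stages on which $r$ and $m$ change by bounded factors. A stage follows noiseless gradient ascent provided
$$\eta_t\ll rm^{k-2}.\tag{4.4}$$
By Lemma 1, each such stage multiplies $G$ by a constant larger than one, until $G\ge G^*/2$. Later stages contract $G^*-G$. Thus $O(\log d)$ stages suffice, and each uses a total step size $O(d)$.

### 4.3 Control of the norm of the weights

The difficulty is that $r$ can shrink while $m$ grows, which threatens (4.4). If the run has spent many steps at its current correlation, the gain it has accumulated keeps $r$ large. If it has arrived there recently, then the noise injected in slower eigendirections has not yet been damped, and that noise keeps $r$ large. In both cases we obtain
$$rm^{k-2}\ge d^{-o(1)}\,\eta_t\sqrt{T/T_0},$$
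which gives (4.4). Appendix B contains the details.

### 4.4 Non-increasing learning rates

While $\eta_t\gg\lambda^{k-1}$, noise dominates the iterate and the correlation stays below $d^{o(1)}\sqrt\lambda$. Once the step has dropped to that level, a total step size of order $d$ is still needed to move the bulk of the spectrum. This takes $d\lambda^{1-k}$ steps. Appendix C contains the details.

## 5 Conclusion

On power-law data, vanilla SGD with a geometric warm-up attains the CSQ and information lower bounds, and every non-increasing schedule loses a power of $d$. Our results do not cover $\alpha\le1/2$, wider networks or data-dependent schedules. It also remains open how quickly a non-increasing schedule can find the direction alone.

## References

- F. Alimisis, R. Islamov, A. Lucchi (2025). Why do we need warm-up? A theoretical perspective. arXiv:2510.03164.
- S. Arora, Z. Li, K. Lyu (2019). Theoretical analysis of auto rate-tuning by batch normalization. ICLR.
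- J. Ba, M. Erdogdu, T. Suzuki, Z. Wang, D. Wu (2023). Learning in the presence of low-dimensional structure: a spiked random matrix perspective. NeurIPS.
- G. Ben Arous, R. Gheissari, A. Jagannath (2021). Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR.
- G. Braun, B. Loureiro, H. Q. Minh, M. Imaizumi (2025). Fast escape, slow convergence: learning dynamics of phase retrieval under power-law data. arXiv:2511.18661.
- G. Braun, H. Q. Minh, M. Imaizumi (2025). Learning a single index model from anisotropic data with vanilla stochastic gradient descent. AISTATS; arXiv:2503.23642.
- A. Damian, J. Lee, M. Soltanolkotabi (2022). Neural networks can learn representations with gradient descent. COLT.
- A. Damian, E. Nichani, R. Ge, J. Lee (2023). Smoothing the landscape boosts the signal for SGD. NeurIPS.
- A. Damian, L. Pillaud-Vivien, J. Lee, J. Bruna (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.
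- P. Goyal et al. (2017). Accurate, large minibatch SGD: training ImageNet in 1 hour. arXiv:1706.02677.
- A. Kosson, B. Messmer, M. Jaggi (2024). Analyzing and reducing the need for learning rate warmup in GPT training. NeurIPS.
- J. Lee, K. Oko, T. Suzuki, D. Wu (2024). Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. arXiv:2406.01581.
- Y. Liu et al. (2025). Theoretical analysis on how learning rate warmup accelerates convergence. arXiv:2509.07972.
- A. Mousavi-Hosseini, D. Wu, T. Suzuki, M. Erdogdu (2023). Gradient-based feature learning under structured data. NeurIPS.
- F. Ricci, C. Merger, S. Goldt (2026). A Fourier perspective on the learning dynamics of neural networks. arXiv:2605.16913.
- B. Szörényi (2009). Characterizing statistical query learning: simplified notions and proofs. ALT.
- S. Wei, A. Damian, J. Lee (2026). Improved high-dimensional estimation with Langevin dynamics and stochastic weight averaging. arXiv:2603.06028.
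- J. Zhang, T. He, S. Sra, A. Jadbabaie (2020). Why gradient clipping accelerates training. ICLR.

# Supplementary Material

Throughout, $\Lambda=d^\iota$, where the constant $\iota>0$ is small enough in terms of $\varepsilon$, $\alpha$ and $k$. All time horizons are polynomial in $d$. We intersect polynomially many events of overwhelming probability without further comment, which allows us to apply the resulting bounds at random times and indices. The $\sigma$-field $\mathcal F_t$ contains the initialization and the samples before time $t$, and $\mathbb E_t$ is the corresponding conditional expectation.

## A Technical lemmas

*Splitting $u$ at $\theta$* means writing $u=u'+u''$, where $u'$ keeps the coordinates with $\lambda_j\ge1/\theta$.

**Lemma 2.** *For every $\theta>0$,*
$$\sum_j(u_j^2+\lambda_j)\min\{1,\lambda_j\theta\}\lesssim M(\theta).$$
*Consequently, for the split at $\theta$ and for $q\in\{1,2\}$,*
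$$\|u'\|^2\lesssim M(\theta),\qquad\|Qu''\|^2\lesssim\frac{M(\theta)}{\theta^2},\qquad\sum_ju_j^2\lambda_j^qe^{-\lambda_j\theta/2}\lesssim\frac{M(\theta)}{\theta^q}.$$
*Also $\langle u,Qu\rangle\asymp\lambda^2$ and $\|Qu\|^2\asymp\lambda^3$.*

*Proof.* The condition $\lambda_j\ge1/\theta$ means $j\le(\lambda\theta)^{1/\alpha}$. So $\sum_{\lambda_j\ge1/\theta}(u_j^2+\lambda_j)\lesssim M(\theta)$. A dyadic decomposition bounds the first sum by $C\sum_{n\ge0}2^{-n}M(2^n\theta)$, which is $O(M(\theta))$ because $\beta<1$. The consequences follow by termwise comparison. For the last two claims, take $\theta=1/\lambda$ and use $u_1^2\gtrsim\lambda$. ∎

**Lemma 3.** *Let $D_i$, $s\le i<t$, be $\mathcal F_s$-measurable matrices, and let $b$ be an $\mathcal F_s$-measurable vector. Put*
$$S=\sum_iD_i\zeta_i,\qquad V=\sum_i\|D_i\|_F^2,\qquad V'=\sum_i\|D_i\|^2+\max_i\|D_i\|_F^2 .$$
*W.o.p., the following hold whenever $r_i\le\log^2d$ for $s\le i<t$.*

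*(a) $\|S\|\le\Lambda\sqrt V$.*

*(b) $\big|\|S\|^2-\sum_i\mathbb E_i[g_i^2]\,\|D_i\|_F^2\big|\le\Lambda\sqrt{VV'}$.*

*(c) If $V'\le\Lambda^{-3}V$ and all $|m_i|\le1/2$, then $\|b+S\|^2\gtrsim\|b\|^2+V$.*

*Proof.* Condition on $\mathcal F_s$, and stop the sum when $r_i$ exceeds $\log^2d$. We use Burkholder's inequality: for martingale differences $X_i$ in a Hilbert space and $q\ge2$,
$$\Big\|\sum_iX_i\Big\|_{L^q}^2\le C_q\sum_i\|X_i\|_{L^q}^2 .$$
Conditionally on $\mathcal F_i$, we have $\|D\zeta_i\|_{L^q}\le C_q\|D\|_F\log^2d$ for any matrix $D$. Markov's inequality with large $q$ gives (a).

Let $S_i$ be the sum of the terms before $i$. Then $\|S\|^2-\sum_i\mathbb E_i\|D_i\zeta_i\|^2$ is a sum of the martingale differences
$$\|D_i\zeta_i\|^2-\mathbb E_i\|D_i\zeta_i\|^2+2\langle D_i^\top S_i,\zeta_i\rangle .$$
Up to logarithmic factors, their $L^q$ norms are at most $\|D_i\|_F^2+\|D_i\|\sqrt V$. The squares of these bounds sum to $O(VV')$. Moreover, $g_i$ depends on $z_i$ only through a projection of rank at most two, so
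$$\mathbb E_i\|D_i\zeta_i\|^2=\mathbb E_i[g_i^2]\,\|D_i\|_F^2+O(\|D_i\|^2\log^4d).$$
Since $\sum_i\|D_i\|^2\le\sqrt{VV'}$, this proves (b).

Write $Z_m=mZ+\sqrt{1-m^2}Z'$. Then $\mathbb E_ig_i^2$ is the value at $(r_i,m_i)$ of $\mathbb E[(f(Z)+\xi-rZ_m)^2\mathbf 1\{Z_m>0\}]$. On $[0,\infty)\times[-\frac12,\frac12]$ this function is continuous and positive, and it tends to infinity with $r$. So it is bounded below, and (b) gives $\|S\|^2\gtrsim V$. Applying (a) to $b^\top D_i$ gives $|\langle b,S\rangle|\le\Lambda^{-1/2}\|b\|\sqrt V$. This proves (c). ∎

## B Proof of Theorem 1 and of Theorem 2, part 2

Put $h_t=\eta_t\rho(v_t)\ge\eta_t/2$ and $\chi=a/\rho$. Then (4.2) becomes
$$v_{t+1}=v_t+h_tQ(\chi(v_t)u-v_t)+\eta_tQ\zeta_t .$$
In this section, $\pi_{i,t}=\prod_{i\le l<t}(I-h_lQ)$. The inductions below maintain $r_t\lesssim1$, so Lemma 3 applies.

### B.1 One stage

Fix a starting time $s$. In this subsection, $r,p,m$ denote the values at time $s$, and
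$$\theta=\theta(m),\qquad W=rm^k,\qquad\ell=\theta r/m^k .$$
Define a noiseless sequence that uses the same $h_t$:
$$\bar v_s=v_s,\qquad\bar v_{t+1}=\bar v_t+h_tQ(\chi(\bar v_t)u-\bar v_t).$$
Let $\kappa>0$ be a small constant. The *stage* ends at the first time $t$ with $\sum_{s\le i<t}h_i\ge\kappa\theta$ or $\|\bar v_t\|\le r/2$, and it is then called *complete*. If time $T$ comes first, it ends at $T$.

**Lemma 4.** *There is a constant $c_1>0$ such that, for each constant $c_0>0$, the following holds w.o.p. Suppose that $G(v_s)>0$, that $m\ge c_0\sqrt\lambda$, and that for some $\delta\le\Lambda^{-2}$,*
$$\eta_t\le\delta^2W/m^2\quad\text{for all }t\in[s,T)\text{ with }\sum_{s\le i<t}\eta_i\le\ell .\tag{N}$$
*Then at every time $t$ of the stage, including its end:*

*(i) $r_t\asymp r$, $m_t\asymp m$, $\sum_{s\le i<t}h_i\le\theta$, and $\sum_{s\le i<t}\eta_i\le\ell\lesssim d$.*

*(ii) $\|v_t-\bar v_t\|\lesssim\Lambda\delta r$, $\ |m_t-m(\bar v_t)|\lesssim\Lambda\delta m$, and $|G(v_t)-G(\bar v_t)|\lesssim\Lambda\delta W$.*

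*(iii) $m(\bar v_t)\ge\min\{m,c_1\sqrt\lambda\}$ and $G(\bar v_t)\ge G(v_s)$.*

*At the end of a complete stage, $G(\bar v_t)-G(v_s)\gtrsim W(G^*-G(v_s))$.*

*Proof.* **Local estimates.** Define
$$\|e\|_*=\|e\|+\frac{|\langle u,e\rangle|}m,\qquad U=\Big\{v:\ \frac r4\le\|v\|\le2r,\ \ \frac p2\le\langle u,v\rangle\le2p\Big\}.$$
Since $G(v_s)>0$, we have $r<4\phi(m)$. So on $U$ we have $m(v)\asymp m$, $a\asymp m^{k-1}$, $\rho\asymp m^k/r$ and $\chi\asymp r/m$.

These quantities depend only on the pair $(\langle u,v\rangle,\|v\|)$, which ranges over a convex set as $v$ ranges over $U$. Differentiating in this pair and using (3.1) gives, for $v,v'\in U$,
$$\frac{|\chi(v)-\chi(v')|}{r/m}+\frac{|m(v)-m(v')|}m+\frac{|G(v)-G(v')|}W\lesssim\frac{\|v-v'\|_*}r .\tag{B.1}$$

We argue by induction on $t$, assuming $v_i,\bar v_i\in U$ for $s\le i<t$. Since the stage has not ended before $t$ and $\kappa$ is small, (N) applies to each of these $\eta_i$. It gives
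$$h_i\lesssim\delta^2m^{2k-2},\qquad\eta_i^2\lesssim h_i\,\delta^2r^2/m^2 .\tag{B.2}$$
As $\theta\gtrsim1/\lambda$, we obtain $\sum_{s\le i<t}h_i\le2\kappa\theta$. The two bounds on sums in (i) follow.

**The noiseless sequence.** We have $\sum_ih_iQ\pi_{i+1,t}=I-\pi_{s,t}$, and the $j$th diagonal entry of this matrix is at most $\min\{1,2\kappa\theta\lambda_j\}$. So Lemma 2 gives, for any scalars $b_i$,
$$\|(I-\pi_{s,t})u\|\lesssim\kappa^{\beta/2}m,\qquad\Big\|\sum_ih_ib_iQ\pi_{i+1,t}u\Big\|_*\lesssim\kappa^{\beta/2}m\max_i|b_i| .\tag{B.3}$$
Apply this to $\bar v_t=\pi_{s,t}v_s+\sum_ih_i\chi(\bar v_i)Q\pi_{i+1,t}u$. We find
$$\|\bar v_t\|\le(1+C\kappa^{\beta/2})r,\qquad|\langle u,\bar v_t\rangle-p|\le C\kappa^{\beta/2}p .\tag{B.4}$$
By (B.2), one step moves $\bar v$ by $o(mr)$. Hence also $\|\bar v_t\|\ge r/3$.

**The noise.** Let $n_t=\sum_i\eta_iQ\pi_{i+1,t}\zeta_i$. Fix a coordinate $j$. Write $\omega_i=(\pi_{i+1,t})_{jj}$ for $s\le i<t$, and $\omega_{s-1}=0$. These weights are random, but they increase to $\omega_{t-1}=1$. Summation by parts, Jensen's inequality and Lemma 3(a) give
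$$n_{t,j}^2=\lambda_j^2\Big(\sum_i(\omega_i-\omega_{i-1})\sum_{i\le l<t}\eta_l\zeta_{l,j}\Big)^2\le\Lambda^2\lambda_j^2\sum_l\omega_l\eta_l^2 .$$
By (B.2), the right side is at most $C\Lambda^2\delta^2(r/m)^2\lambda_j\min\{1,\theta\lambda_j\}$. Lemma 2 then yields $\|n_t\|\lesssim\Lambda\delta r$.

Now split $u$ at $\theta$, so that $\|u'\|\lesssim m$ and $\|Qu''\|\lesssim m/\theta$. The recursion for $n_t$ gives
$$\langle u'',n_t\rangle=\sum_i\eta_i\langle Qu'',\zeta_i\rangle-\sum_ih_i\langle Qu'',n_i\rangle .$$
The first sum is $O(\Lambda\delta r/\sqrt\theta)$ by Lemma 3(a) and (B.2). The second is $O(\Lambda\delta rm)$. Since $1/\theta\lesssim\lambda\lesssim m^2$, we conclude that $\|n_t\|_*\lesssim\Lambda\delta r$.

**Comparison.** The difference $e_t=v_t-\bar v_t$ satisfies
$$e_t=n_t+\sum_ih_i\big(\chi(v_i)-\chi(\bar v_i)\big)Q\pi_{i+1,t}u .$$
By (B.1) and (B.3), for small $\kappa$ we have $\|e_t\|_*\le C\Lambda\delta r+\frac12\max_{i<t}\|e_i\|_*$. So $\|e_t\|_*\le2C\Lambda\delta r=o(r)$. Together with (B.4), this puts $v_t$ and $\bar v_t$ in $U$ and closes the induction. Parts (i) and (ii) follow, using (B.1).

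**The correlation.** Write $\bar m=m(\bar v_i)$. By Lemma 2, the relative increase of $\langle u,\bar v_i\rangle$ in one step is at least $h_i(c\lambda^2/\bar m^2-C\lambda^{3/2}/\bar m)$. The relative increase of $\|\bar v_i\|$ is at most $Ch_i\lambda^{3/2}/\bar m$. These constants do not depend on $c_0$. So $\bar m$ increases whenever $\bar m\le2c_1\sqrt\lambda$, for a small constant $c_1$. One step changes $\bar m$ by a factor $1+o(1)$, which proves the first claim of (iii).

**The gain.** The sequence $\bar v$ satisfies $\bar v_{i+1}=\bar v_i+\bar\eta_iQ\nabla G(\bar v_i)$, where $\bar\eta_i=h_i/\rho(\bar v_i)\asymp\eta_i$. With $\hat v=v/\|v\|$, and with $\phi''$ and $\psi$ evaluated at $m(v)$,
$$\nabla^2G(v)=\frac{\phi''}{\|v\|}\big(u-m(v)\hat v\big)^{\otimes2}-\frac\psi{\|v\|}\big(I-\hat v\hat v^\top\big)-\frac I2 .$$
Its norm on $U$ is $O(m^{k-2}/r)=o(1/\bar\eta_i)$. The segment from $\bar v_i$ to $\bar v_{i+1}$ lies in $U$, so
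$$G(\bar v_{i+1})\ge G(\bar v_i)+\tfrac12\bar\eta_i\|\nabla G(\bar v_i)\|_Q^2 .$$
This completes (iii).

Let $\Gamma$ be the total gain of $\bar v$ over a complete stage. If the stage ends because $\sum h_i\ge\kappa\theta$, then $\sum\bar\eta_i\gtrsim\ell$. Lemma 1 gives $\Gamma\gtrsim W(G^*-G(v_s)-\Gamma)$, and the claim follows because $W\lesssim1$.

Otherwise $\|\bar v_t\|\le r/2$. As a function of $(\langle u,v\rangle,\|v\|)$, the gain $G$ has partial derivatives $a\lesssim m^{k-1}$ and $-\rho\|v\|\le-cm^k$ on $U$. By (B.4), $\Gamma\ge(c/2-C\kappa^{\beta/2})W\gtrsim W$. ∎

### B.2 Undamped noise keeps the norm large

**Lemma 5.** *For either of the two schedules under study, the following holds w.o.p. Let $s\le t$ and $\Lambda^4\le J\le d/2$. Suppose that the steps $\eta_i$ on $[s,t)$ are within a constant factor of each other, that $r_i\lesssim1$ and $|m_i|\le1/2$ there, and that $\lambda_J\sum_{s\le i<t}h_i\le\Lambda^{-2}$.*

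*(a) If $t-s\ge\Lambda^4$, then $r_t^2\gtrsim J\lambda_J^2\sum_{s\le i<t}\eta_i^2$.*

*(b) If $s=0$, then $r_t^2\gtrsim J\lambda_J(\nu_1^2+\lambda_J\nu_2^2)$.*

*Proof.* Restrict all vectors to the coordinates in $(J,2J]$, and put $\tilde v_i=Q^{-1}v_i$. Then $r_t\gtrsim\lambda_J\|\tilde v_t\|$. With $S_t=\sum_{s\le i<t}\eta_i\zeta_i$, we have
$$\tilde v_t=\pi_{s,t}\tilde v_s+\sum_i\eta_ia(v_i)\pi_{i+1,t}u+\tilde n_t,\qquad\tilde n_t=S_t-\sum_ih_iQ\tilde n_i .$$
Let $V=J\sum_i\eta_i^2$. Lemma 3(a) gives
$$\|\tilde n_t-S_t\|\le2\Lambda^{-2}\max_i\|S_i\|\le2\sqrt V/\Lambda .$$

Each $\pi_{i,t}$ is a polynomial in $Q$ whose term of degree $q$ has norm at most $\Lambda^{-2q}$. The quantities $\|\tilde v_s\|$, $\sum_i\eta_i$ and $1/\eta_0$ are polynomially bounded. So for a large constant $D$, the first two terms of $\tilde v_t$ lie within $o(\eta_0)$ of
$$\operatorname{span}\{Q^qu,\ Q^q\tilde v_s:\ 0\le q<D\}.$$
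Let $P$ project onto the orthogonal complement of this span. It is $\mathcal F_s$-measurable and has rank at least $J-2D$. If $t-s\ge\Lambda^4$, Lemma 3(c) applies with $D_i=\eta_iP$ and gives $\|PS_t\|^2\gtrsim V$. This proves (a).

For (b), leave the vectors $Q^q\tilde v_0$ out of the span, and use $\|\pi_{0,t}\tilde v_0-\tilde v_0\|\le\Lambda^{-2}\|\tilde v_0\|$. Gaussian concentration gives
$$\|P\tilde v_0\|^2\asymp\|\tilde v_0\|^2\asymp J(\nu_1^2/\lambda_J+\nu_2^2).$$
If $t\ge\Lambda^4$, apply Lemma 3(c) with $b=P\tilde v_0$. If $t<\Lambda^4$, then $\|\tilde n_t\|\lesssim\Lambda^3\eta_0\sqrt J$. This is negligible, since both schedules have $\nu_2\ge\Lambda^4\eta_0$. ∎

### B.3 Chaining the stages

Both choices of parameters satisfy
$$\nu_1\le\lambda\nu_2,\qquad\nu_2=o(\lambda^{k/2-1}),\qquad\eta_t\le\eta_T\le\Lambda^{-5},\qquad\sum_{t<T}\eta_t\gtrsim d\log^2d .$$

**Initialization.** We have $\mathbb Er_0^2\lesssim\lambda^2\nu_2^2$. The variables $v_{0,1}$ and $p_0$ are centered Gaussians with variances at least $\lambda^2\nu_2^2$ and $c\lambda^3\nu_2^2$. So the event
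$$|m_0|\ge2c_0\sqrt\lambda,\qquad c_0\le\frac{r_0}{\lambda\nu_2}\le\frac1{c_0}$$
has probability tending to one as $c_0\to0$, uniformly in $d$. It therefore suffices to work on this event for each fixed $c_0\le c_1/2$.

Since $\phi$ is even, we may replace $u$ by $-u$ and assume $m_0>0$. As $r_0=o(m_0^k)$, we have $G(v_0)\asymp r_0m_0^k\ge d^{-C}$.

Run consecutive stages, starting at times $0=t_0<t_1<\cdots$. Write $r_{(n)},m_{(n)},W_{(n)},G_{(n)}$ for the values at time $t_n$.

**The search phase.** This phase consists of the stages with $G_{(n)}<G^*/2$. Section B.4 shows that if (N) holds with $\delta=\Lambda^{-2}$ for the search stages before $n$, then it holds for search stage $n$. By induction, Lemma 4 gives
$$G_{(n+1)}\ge G_{(n)}+cW_{(n)}.$$
Since $G_{(n)}\lesssim W_{(n)}$, each complete stage multiplies $G$ by at least $1+c$. We deduce
$$n\lesssim\log d,\qquad W_{(n)}\gtrsim W_{(l)}\ \text{ for }l\le n,\qquad m_{(n)}\ge2c_0\sqrt\lambda\,(1-C/\Lambda)^n\ge c_0\sqrt\lambda .\tag{B.5}$$
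For $l<n$, the middle bound follows from $W_{(n)}\gtrsim G_{(n)}\ge G_{(l+1)}\gtrsim W_{(l)}$. Note that (B.5) uses Lemma 4 only for the stages before $n$.

**The descent phase.** If $G_{(n)}\ge G^*/2$, then $r_{(n)}\asymp m_{(n)}\asymp1$, so (N) holds with $\delta^2=C\eta_T$. Since $\sqrt{G^*-G}$ is Lipschitz, Lemma 4 gives
$$\sqrt{G^*-G_{(n+1)}}\le(1-c)\sqrt{G^*-G_{(n)}}+C\Lambda\sqrt{\eta_T}.$$
In particular, the run stays in this phase.

Each stage uses a total step size $O(d)$, so at least $c\log^2d$ descent stages are completed. A final incomplete stage adds at most $C\Lambda\sqrt{\eta_T}$ to $\sqrt{G^*-G}$. Therefore
$$\mathcal R(w_T)-\min\mathcal R=G^*-G(v_T)\lesssim\Lambda^2\eta_T .$$
This gives both upper bounds, once (N) is verified.

### B.4 Verification of (N) in the search phase

**The geometric schedule.** Write $\eta_{t+1}=(1+1/N)\eta_t$, so that $N\asymp T/\log d$ and $N\ge d^{\varepsilon/2}T_0$. Put $\eta=\eta_{t_n}$. By (4.3), every step occurring in (N) is at most
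$$\eta+\frac\ell N\le\eta+C\,\frac{T_0}N\cdot\frac{W_{(n)}}{m_{(n)}^2}.$$
So it suffices to prove
$$W_{(n)}/m_{(n)}^2\gtrsim\Lambda^{-9}\,\eta\sqrt{N/T_0}.\tag{B.6}$$

Let $b=\min\{m_{(n)},\Lambda^{-2}\}$ and $L=\lfloor N/\Lambda\rfloor$. Call stage $l$ *high* if $m_{(l)}\ge b$, and *low* otherwise. Stage $n$ is high. We will find a high stage $l\le n$ with
$$W_{(l)}\gtrsim\Lambda^{-4}\,b^2\eta\sqrt{L/T_0}.\tag{B.7}$$
This implies (B.6), by (B.5) and $b\ge\Lambda^{-2}m_{(n)}$.

Set $J=\lceil\Lambda^8d\,b^{2/(1-\alpha)}\rceil$. Since $\sqrt\lambda\lesssim b\le\Lambda^{-2}$, we have
$$\Lambda^4\le J\le d/2,\qquad\lambda_J\asymp\frac{\Lambda^{-8\alpha}}{\theta(b)},\qquad J\lambda_J^2\gtrsim\frac{\Lambda^{-8}b^2}{\theta(b)} .$$
On any run of consecutive low stages, $m_i\lesssim b$ and $\sum h_i\lesssim\theta(b)\log d$. So $\lambda_J\sum h_i\le\Lambda^{-2}$ there, as Lemma 5 requires.

Partition $[0,t_n)$ into $O(\log d)$ segments, each of which is one high stage or a maximal run of low stages. Consider the most recent segment with at least $L$ steps. If it exists, its last $L$ steps lie within $O(L\log d)\le N$ steps of $t_n$, so their sizes are of order $\eta$. There are three cases.

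*The segment is a high stage $l$.* Lemma 4(i) and (4.3) give $L\eta\lesssim T_0W_{(l)}/b^2$. Since $L\ge T_0$, this implies (B.7).

*The segment is a low run.* It is followed by a high stage $l\le n$. Apply Lemma 5(a) to its last $L$ steps:
$$r_{(l)}\gtrsim\Lambda^{-4}\,b\,\eta\sqrt{L/\theta(b)} .$$
Now $W_{(l)}\ge r_{(l)}b^k$, and $b^{k-1}/\sqrt{\theta(b)}\gtrsim T_0^{-1/2}$ by (4.3). This gives (B.7).

*There is no such segment.* Then $t_n\le N$, so $\nu_2=\eta_0\sqrt T\gtrsim\eta\sqrt L$. Let $l$ be the first high stage. Lemma 5(b) on $[0,t_l)$ gives the same bound on $r_{(l)}$ as in the previous case, and (B.7) follows.

This proves Theorem 1. ∎

**The constant schedule.** Let $l\le n$ be the first stage with $m_{(l)}\ge\Lambda^{-2}$, and let $l=n$ if there is none. Then $\sum_{i<t_l}h_i\lesssim\theta(\Lambda^{-2})\log d\le d\Lambda^{-3}$. Lemma 5(b) with $J=\lfloor d/2\rfloor$ gives $r_{(l)}\gtrsim\nu_1$. In both cases for $l$, (B.5) yields
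$$\frac{W_{(n)}}{m_{(n)}^2}\gtrsim\nu_1\frac{m_{(l)}^k}{m_{(n)}^2}\gtrsim\nu_1\lambda^{(k-2)/2}=\frac{\lambda^{k-1}}{\log d}.$$
This implies (N) and proves part 2 of Theorem 2. ∎

## C Proof of Theorem 2, part 1

Let $T=\lfloor d^{-\varepsilon}T_1\rfloor$ and $\tau_t=\sum_{i<t}\eta_i$. In this section we use the deterministic propagator $\pi_{i,t}=\prod_{i\le l<t}(I-\eta_lQ/2)$. For $s\le t$, equation (4.2) gives $v_t=\pi_{s,t}v_s+S+F$, where
$$S=\sum_{s\le i<t}\eta_iQ\pi_{i+1,t}\zeta_i,\qquad F=\sum_{s\le i<t}\eta_iQ\pi_{i+1,t}\Big(\phi'(m_i)u-\psi(m_i)\frac{v_i}{r_i}\Big).$$

### C.1 The weights stay bounded

With probability $1-o(1)$ we have $r_0\le\log d$. We show by induction that then $r_t\le\log^2d$ for all $t\le T$, w.o.p. Take $s=0$.

We have $\|Q\pi_{i+1,t}\|\lesssim(\tau_t-\tau_{i+1}+1/\lambda)^{-1}$. Hence $\sum_i\eta_i\|Q\pi_{i+1,t}\|\lesssim\log d$, and $\|F\|\lesssim\log d$.

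Telescoping gives $\sum_i\eta_iQ\pi_{i+1,t}^2\preceq(1-\lambda/4)^{-1}I$. Since $\eta_i\le1$ and $\operatorname{tr}Q=1$, the matrices $D_i=\eta_iQ\pi_{i+1,t}$ have $V\le1+o(1)$ and $V'\lesssim\lambda\log d$. Also $\mathbb E_ig_i^2\le(C+r_i/\sqrt2)^2$. Lemma 3(b) now gives $\|S\|\le\frac34\log^2d$, which closes the induction. We work on this event from now on.

### C.2 Large steps learn nothing

Put $\eta_c=d^{\varepsilon/2}\lambda^{k-1}$. Let $t_*$ be the first time with $\eta_t<\eta_c$, or $T$ if that comes first. Set $\theta_t=\min\{\tau_t,d\}+1/\lambda$.

**Lemma 6.** *W.o.p., $|m_t|\le\Lambda^{10}\lambda/\sqrt{M(\theta_t)}$ for all $t\le t_*$. In particular, $|m_t|\lesssim\Lambda^{10}\sqrt\lambda$.*

*Proof.* Assume the bound before time $t$, and write $\theta=\theta_t$.

**The first few steps.** If $t\le\Lambda^5$, take $s=t$, so that $S=F=0$. Otherwise put $n_0=\lceil\Lambda^4\rceil$. Steps in $[\eta_c,1]$ can halve only $O(\log d)$ times. So we can choose a deterministic $s$ with $s+n_0\le\Lambda^5$ and $\eta_{s+n_0}\ge\eta_s/2$. In both cases
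$$v_s=\nu_1Q^{1/2}z_{-2}+Q\sum_{-1\le i<s}b_iz_i ,$$
where the $z_i$ are independent standard Gaussian vectors, $b_{-1}=\nu_2$, and $b_i=\eta_ig_i$ for $i\ge0$. The $b_i$ are polynomially bounded w.o.p. Define
$$\omega_i=(\pi_{i,t})_{dd},\qquad\Sigma=\sum_{s\le i<t}\eta_i^2\omega_{i+1}^2,\qquad A^2=\omega_s^2\Big(\nu_1^2\theta+\sum_ib_i^2\Big)+\Sigma .$$

Let $\Delta_i=\min\{\tau_t-\tau_i,d\}+1/\lambda$. Comparing the products factor by factor gives
$$(\pi_{i,t})_{jj}\le\omega_ie^{-(\lambda_j-\lambda_d)(\tau_t-\tau_i)/2}\lesssim\omega_ie^{-\lambda_j\Delta_i/2}.$$
So Lemma 2 yields, for $q\in\{1,2\}$,
$$\langle u,Q\pi_{i,t}u\rangle\lesssim\omega_i\frac{M(\Delta_i)}{\Delta_i},\qquad\|Q^{q/2}\pi_{i,t}u\|^2\lesssim\omega_i^2\frac{M(\Delta_i)}{\Delta_i^q}.\tag{C.1}$$

**Lower bound on the norm.** Let $J=\min\{d,\lceil\Lambda^8(\lambda\theta)^{1/\alpha}\rceil\}$, and let $\Pi$ project onto the block $B=(J-J/\Lambda,J]$. Then
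$$|B|\gtrsim\Lambda^7,\qquad\lambda_J\lesssim1/\theta,\qquad|B|\lambda_J^2\gtrsim\Lambda^{-9}M(\theta)/\theta,\qquad\|\Pi u\|\lesssim\Lambda^4\sqrt{M(\theta)}.$$

For $j\in B$ and $\tau_t-\tau_i\le\Lambda d$, we have $(\pi_{i,t})_{jj}\asymp\omega_i$. Indeed, if $J<d$ then $\tau_t\le\theta$ and both sides are of order one. If $J=d$ then $\lambda_j-\lambda_d\lesssim1/(\Lambda d)$. Terms with $\tau_t-\tau_i>\Lambda d$ have $\omega_i\le e^{-c\Lambda}$. They are negligible, because $\Sigma\ge\eta_c^2$ whenever they occur.

The vectors $\sqrt{\lambda_J}\,\Pi Q^{-1/2}z_{-2}$ and $\Pi z_i$, $-1\le i<s$, are at most $\Lambda^5+2$ independent Gaussian vectors in dimension $|B|$, with covariances comparable to the identity. W.o.p. their Gram matrix is at least $c|B|I$. Hence, whatever the values of the $b_i$,
$$\|\Pi v_s\|^2\gtrsim|B|\lambda_J^2\Big(\nu_1^2\theta+\sum_ib_i^2\Big).$$

By monotonicity and the choice of $s$, each $i\in[s,t)$ has at least $n_0$ indices $l\in[s,t)$ with $|l-i|\le n_0$ and $\eta_l\ge\eta_i/2$. So each term of $\Sigma$ is $O(\Sigma/n_0)$. The matrices $D_i=\eta_i\Pi Q\pi_{i+1,t}$ therefore have $V\asymp|B|\lambda_J^2\Sigma$ and $V'\lesssim\Lambda^{-4}V$. Lemma 3(c), with $b=\Pi\pi_{s,t}v_s$, gives
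$$\|\Pi(\pi_{s,t}v_s+S)\|\ge\Lambda^{-5}A\sqrt{M(\theta)/\theta}.\tag{C.2}$$

**Upper bound on the overlap.** We claim that
$$|\langle u,\pi_{s,t}v_s+S\rangle|\le\Lambda^4A\lambda/\sqrt\theta .\tag{C.3}$$
For the term in $v_s$, note that $\Delta_s\asymp\theta$ and $M(\theta)/\theta\lesssim\lambda^2$. The bound then follows from (C.1), a Gaussian tail bound for each $z_i$, and the Cauchy–Schwarz inequality over at most $\Lambda^5+2$ terms.

For $S$, by Lemma 3(a) and (C.1) it suffices to show
$$\sum_i\eta_i^2\omega_{i+1}^2\frac{M(\Delta_{i+1})}{\Delta_{i+1}^2}\lesssim\frac{\Sigma\lambda^2}\theta .$$
This is clear for the terms with $\Delta_{i+1}\ge\theta/4$. The other terms are the most recent ones, and they exist only if $\theta>4/\lambda$. Let $\eta'$ be the largest step among them. They contribute at most
$$C\eta'\int_{1/\lambda}^\infty\frac{M(x)}{x^2}\,dx\lesssim\eta'\lambda^2 .$$
The earlier indices $i\ge s$ with $\tau_t-\tau_i\le d$ have $\eta_i\ge\eta'$ and $\omega_{i+1}\asymp1$, and their steps sum to at least $\theta/4$. Thus $\Sigma\gtrsim\eta'\theta$, and (C.3) follows.

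**The drift is negligible.** Put $\bar\tau=\min\{\tau_t-\tau_s,d\}\le\theta$. Both $\sum_i\eta_i\omega_{i+1}$ and $\sum_i\eta_i\omega_{i+1}^2$ are of order $\bar\tau$. Hence $\Sigma\gtrsim\eta_c\bar\tau$, and
$$\lambda^{(k-1)/2}\,\bar\tau\lesssim d^{-\varepsilon/4}A\sqrt\theta .\tag{C.4}$$
The induction hypothesis, (3.1) and $M(\theta)\gtrsim\lambda$ give
$$\|\Pi F\|\lesssim\Lambda^{10k+4}\lambda^{(k-1)/2}\,\bar\tau\,\frac{\sqrt{M(\theta)}}\theta\lesssim\Lambda^{10k+4}d^{-\varepsilon/4}A\sqrt{M(\theta)/\theta}.$$

Next we bound $\langle u,F\rangle$. By (C.1) and $|m_i|\lesssim\Lambda^{10}\sqrt{M(\Delta_{i+1})}$,
$$|\langle u,F\rangle|\lesssim\Lambda^{10}\sum_i\eta_i\omega_{i+1}|m_i|^{k-1}\frac{M(\Delta_{i+1})}{\Delta_{i+1}} .$$
Since $k\ge3$, the induction hypothesis gives $|m_i|^{k-1}\lesssim\Lambda^{10(k-1)}\lambda^{(k+1)/2}/M(\theta_i)$. Therefore
$$|\langle u,F\rangle|\lesssim\Lambda^{10k}\lambda^{(k+1)/2}\sum_i\eta_i\omega_{i+1}\Delta_{i+1}^{\beta-1}\theta_i^{-\beta}.$$

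The last sum is $O(\bar\tau/\theta)$, as we check in three ranges. In the last two, $\bar\tau\asymp\theta$, so we need the bound $O(1)$.

- If $\tau_t\le1/\lambda$, each term is of order $\eta_i/\theta$.
- If $1/\lambda<\tau_t\le2d$, the sum is at most $C\int_0^{\tau_t}(\tau_t-x)^{\beta-1}x^{-\beta}dx=O(1)$.
- If $\tau_t>2d$, the ranges $\tau_i\le d$ and $\tau_t-\tau_i\le d$ each contribute $O(1)$ by the same integration. The rest contributes $O(\sum_i\eta_i\omega_{i+1}/d)=O(1)$.

By (C.4), we get $|\langle u,F\rangle|\lesssim\Lambda^{10k}d^{-\varepsilon/4}A\lambda/\sqrt\theta$.

For small $\iota$, the two bounds on $F$ are negligible compared with the right sides of (C.2) and (C.3). Dividing these gives $|m_t|\le2\Lambda^9\lambda/\sqrt{M(\theta)}$, which closes the induction. ∎

### C.3 Small steps are too slow

For $t\le t_*$, Lemma 6 gives $|p_t|\lesssim\Lambda^{11}\sqrt\lambda=o(1)$.

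After $t_*$, the total step size is at most $T\eta_c\lesssim\theta$, where now $\theta=d^{1-\varepsilon/2}$. Split $u$ at $\theta$. W.o.p., $|g_i\langle Qu'',z_i\rangle|\le\Lambda\|Qu''\|$ for all $i<T$. So for $t_*\le t\le T$, Lemma 2 gives
$$|p_t-p_{t_*}|\le2\|u'\|\log^2d+C\Lambda\theta\|Qu''\|\lesssim\Lambda\sqrt{M(\theta)}=\Lambda d^{-\varepsilon\beta/4}=o(1).$$
Finally, $\mathcal R(0)-\mathcal R(w_t)\le r_t\phi(m_t)\lesssim|p_t|=o(1)$ for all $t\le T$. ∎

## D Proof of Proposition 1

Draw $g\sim\mathcal N(0,I)$ and put $u=Q^{1/2}g/\|Q^{1/2}g\|$. Condition on Assumption 1 and on $\|Q^{1/2}g\|\ge1/2$. This event has probability at least $1/2$.

**Part 1.** Split $u$ at $\theta=cd$, with $c$ small enough that $\|u'\|\le\delta/2$. For a fixed unit vector $v$, the quantity $|\langle u'',v\rangle|$ is at most twice the absolute value of a linear form in $g$ with variance at most $1/\theta$. Hence
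$$p_{\max}:=\sup_{\|v\|=1}\mathbb P(|\langle u,v\rangle|\ge\delta)\le4e^{-c'd}.$$
By the Gaussian channel bound, the mutual information $\mathcal I$ between $u$ and $n$ samples is at most $\frac n2\log(1+\mathbb Ef(Z)^2/\operatorname{Var}\xi)$. Fano's inequality bounds the success probability by $(\mathcal I+\log2)/\log(1/p_{\max})$. So $n\gtrsim d$.

**Part 2.** Normalize $\mathbb Ef(Z)^2=1$, and draw $d^D$ independent indices from the conditioned law. Each has $\langle u,Qu\rangle\lesssim\lambda^2$. By Gaussian tail bounds, there is a realization in which all pairwise inner products are at most $\lambda\log d$ in absolute value. By Hermite expansion, the corresponding target functions have pairwise correlations at most $\gamma=(\lambda\log d)^k$ in absolute value.

Suppose $n$ targets have correlation at least $\mathrm{tol}$, in absolute value, with one query. Their Gram matrix has norm at most $1+n\gamma$, so $n\,\mathrm{tol}^2\le1+n\gamma$. If $\mathrm{tol}^2\ge2\gamma$, then $n\le1/\gamma$. The answer zero to any query is therefore valid for all but $1/\gamma$ of the targets.

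By the same Gram bound, the output produced after zero answers has overlap at least $\delta$ with only $O(1)$ of the indices. For large $D$, some index is consistent with every answer and is not recovered. ∎
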